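\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\tV}{\widetilde{\mathrm{V}}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\Bk}{\mathsf{B}}
\newcommand{\ps}{\mathbin{:}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Pseudo-marginal Metropolis--Hastings using quantum or dependent calls\\ to an unbiased estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sherlock, Thiery and Lee showed that averaging $m$ unbiased estimators reduces the continuous-time asymptotic variance of a pseudo-marginal chain by a factor of at most $m$. We determine how much more can be gained when the chain remains classical but the program that generates the estimates is called, as a black box, on a noiseless quantum computer. Up to absolute constants, $m$ quantum calls are worth $m^2$ independent classical calls, for every target, proposal, finite-valued noise distribution and square-integrable function. No non-negative, exactly unbiased estimator with $m$ calls improves on the average of $m^2$ samples by more than a factor of four, and one explicit estimator matches that average to within a constant on all models. If at most $d$ calls can be made between complete measurements, then $m^2$ is replaced by $md$. Consequently, quantum calls can give a quadratic saving in cost, but cannot make an infinite asymptotic variance finite. The method also gives a purely classical bound: no dependence among $m$ averaged copies of an estimator, such as antithetic or stratified sampling, improves on independence by more than a factor of four.
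\end{abstract}

\section{Introduction}

A pseudo-marginal algorithm \citep{Beaumont,AR} runs Metropolis--Hastings with a non-negative unbiased estimate in place of the target density. Averaging $m$ independent estimates lowers the asymptotic variance of its ergodic averages \citep{AV16}, but multiplies the cost of an iteration by $m$. Extending work of \citet{BPSW}, \citet{STL} proved that the gain never exceeds the cost, provided that variance is measured in continuous time. Their theorem allows the estimates to be exchangeable, and they showed with a negatively correlated pair that its constant cannot be improved. Later work has bounded convergence rates and variances in terms of moments of the noise \citep{ALPW,Sherlock24}, and has found a similar linear limit for samplers with several proposals \citep{PZ}.

In this article we ask how much better than the independent average one can do with $m$ calls to the program that generates the estimates. Correlating the calls turns out to gain at most a constant factor. Making them on a quantum computer squares their effective number. We prove that it does no more and no less than this on each individual model, up to absolute constants, when the program is used as a black box and only calls to it are counted. For a natural subclass of quantum estimators we obtain the inequality of \citet{STL} against a single sample with $m^2$ in place of $m$, and this constant is sharp.

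Quadratic savings in the quantum estimation of a mean are well established \citep{BHMT,Montanaro,Hamoudi,KO}, as are trade-offs between accuracy and the number of calls per circuit \citep{GKLPZ,AGK}. There are two obstacles to using these results in a pseudo-marginal algorithm. First, the estimate must be both non-negative and exactly unbiased. The standard quantum estimators are biased. The nearly unbiased estimator of \citet{CH} and the debiased estimator of \citet{SZ} are signed, and a sign cannot in general be removed afterwards \citep{JT}. Second, the asymptotic variance depends on the whole distribution of the estimate at every point, including points where the budget is far too small for any relative accuracy. An error bound that holds with high probability does not control it, because the chain remains for a long time at a rare overestimate. We therefore need an estimator, and a lower bound, that are accurate at every scale of the noise. Our question also differs from that of quantising the chain itself \citep{Szegedy}; in that setting \citet{Miyamoto} uses quantum estimates of a log-likelihood, at the price of perturbing the target.

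We write $a\wedge b=\min\{a,b\}$ and, for $a,b\ge0$, denote the parallel sum by $a\ps b=ab/(a+b)$, with $0\ps0=0$. This operation is commutative, associative, non-decreasing, concave and homogeneous of degree one, and it satisfies
\begin{equation}\label{eq.ps}
\tfrac12(a\wedge b)\le a\ps b\le a\wedge b,\qquad
(a\ps b)\,u^2=\min_{v\in\mathbb R}\{av^2+b(u-v)^2\}.
\end{equation}
The main proofs are in the Appendix.

\section{Main results}

\subsection{Pseudo-marginal kernels and their asymptotic variance}

Let $\pi(x)\,\md x$ be a probability distribution on $\mathsf X$, where $\md x$ is a $\sigma$-finite measure, and let $q(x,x')$ be a proposal density. An \emph{estimator} $H$ assigns to each $x$, measurably, the law of a non-negative random variable with mean $\E_x(H)=Z\pi(x)$, where $Z>0$ is a constant. We usually omit the subscript $x$. From the state $(x,h)$, the pseudo-marginal kernel $\PM_H$ draws $x'$ from $q(x,\cdot)$, draws a fresh estimate $h'$ at $x'$, and moves to $(x',h')$ with probability $1\wedge[h'q(x',x)/\{hq(x,x')\}]$. It is reversible with respect to a distribution whose $x$-marginal is $\pi$.

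Throughout, $W$ is a given basic estimator, $\overline W_n$ is the average of $n$ independent copies of $W$, and $\PM_n=\PM_{\overline W_n}$. The kernel that uses the exact density is $\PM_{\rm MH}$. For a function $\phi\in L^2(\pi)$ of $x$ alone and a stationary chain with kernel $P$, put
\[
\V(\phi,P)=\lim_{N\to\infty}\frac1N\var\Big\{\sum_{i=1}^N\phi(X_i)\Big\},\qquad
\tV(\phi,P)=\V(\phi,P)+\var_\pi(\phi).
\]
Both may be infinite. \citet{STL} identify $\tV$ with the asymptotic variance of the chain run on a unit-rate Poisson clock, and their Theorem~1 gives
\begin{equation}\label{eq.stl}
s\,\tV(\phi,\PM_s)\le m\,\tV(\phi,\PM_m),\qquad 1\le s\le m.
\end{equation}

\subsection{Quantum estimators}

We use the usual query model for quantum mean estimation, which needs only linear algebra to describe. At each $x$ there is a known finite set $\Omega$, a known function $w\colon\Omega\to[0,\infty)$ and a unitary matrix $U$ on $\mathbb C^\Omega$, called the \emph{simulator}. With $e_0$ a fixed coordinate vector and $\psi=Ue_0$, the basic estimator is $W=w(\omega)$, where $\omega$ has probability $|\psi_\omega|^2$. Any classical circuit that computes $W$ from finitely many random bits can be compiled into such a matrix. All of $\Omega$, $w$ and $U$ may vary with $x$, and we assume no bound on the values or moments of $W$ that is uniform in $x$.

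A \emph{$k$-call circuit}, $k\ge1$, forms a unit vector $A_kU_kA_{k-1}\cdots A_1U_1A_0e$ in a finite-dimensional space. The vector $e$ and the unitary matrices $A_j$ do not depend on $U$. Each $U_j$ is $(U\otimes I)\oplus I$ or its inverse, where the last block, which allows controlled calls, may be absent. The circuit then samples a coordinate, with probability equal to its squared modulus, and returns a fixed function of that coordinate.

For integers $1\le d\le m$, an \emph{$(m,d)$-estimator} is a randomised procedure that runs an adaptively chosen sequence of circuits, each with at most $d$ calls and with at most $m$ calls in total, and returns a number $H\ge0$ such that
\begin{equation}\label{eq.unbiased}
\E(H)=\E(W)\quad\text{for every unitary matrix $U$ on }\mathbb C^\Omega.
\end{equation}
Condition \eqref{eq.unbiased} is the sense in which the simulator is a black box. Subject to it, the procedure may depend on $x$ and may be tuned to the true model in any way. The classical average $\overline W_m$ is an $(m,1)$-estimator, while $d=m$ places no restriction on the circuits beyond the total budget.

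We call an estimator \emph{plain} if the law of the output of each of its circuits depends on $U$ only through the law of $W$. Classical sampling of $W$ has this property, as does amplitude amplification, described in Section~\ref{sec.prob}.

\subsection{Pseudo-marginal algorithms using quantum estimators}

Our first result is a lower bound that holds for every target, proposal and family of simulators.

\begin{theorem}\label{thm.lower}
Let $H$ be an $(m,d)$-estimator and let $\phi\in L^2(\pi)$. Then
\begin{equation}\label{eq.lower}
\tV(\phi,\PM_{md})\le4\,\tV(\phi,\PM_H),\qquad \tV(\phi,\PM_1)\le2md\,\tV(\phi,\PM_H).
\end{equation}
If $H$ is plain, then
\begin{equation}\label{eq.plain}
\tV(\phi,\PM_1)\le md\,\tV(\phi,\PM_H).
\end{equation}
\end{theorem}

The first inequality in \eqref{eq.lower} is attained up to a constant by an estimator that needs no tuning.

\begin{theorem}\label{thm.upper}
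There is an absolute constant $C$ with the following property. For all $1\le d\le m$, the plain $(m,d)$-estimator $H^\ast$ constructed in Section~\ref{sec.construction} satisfies
\[
\tV(\phi,\PM_{H^\ast})\le C\,\tV(\phi,\PM_{md})
\]
for every target, every proposal, every family of simulators and every $\phi\in L^2(\pi)$.
\end{theorem}

Thus, on each model, the least value of $\tV$ over all $(m,d)$-estimators lies between $1/4$ and $C$ times that of the classical average of $md$ samples. We have not optimised $C$, and the proof gives $C<10^8$, so Theorem~\ref{thm.upper} is a statement about orders of magnitude. A case with moderate constants appears in Section~\ref{sec.discussion}.

Since $d\le m$ and $\tV(\phi,\PM_H)\ge\tV(\phi,\PM_{\rm MH})$ \citep{AV15}, the second inequality in \eqref{eq.lower} has the following consequences.

\begin{corollary}\label{cor.cost}
Let $H$ be an $(m,d)$-estimator and let $\phi\in L^2(\pi)$. If $\V(\phi,\PM_1)=\infty$, then $\V(\phi,\PM_H)=\infty$. In all cases,
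\[
m\,\tV(\phi,\PM_H)\ge\big\{\tfrac12\,\tV(\phi,\PM_1)\,\tV(\phi,\PM_{\rm MH})\big\}^{1/2}.
\]
\end{corollary}

\subsection{Pseudo-marginal algorithms using dependent averages}

The next result involves no quantum computation, and $W$ need not take finitely many values.

\begin{theorem}\label{thm.dependent}
At each $x$, let $H=(W_1+\cdots+W_m)/m$, where every $W_i$ has the law of $W$ and the joint law is arbitrary. Then $\tV(\phi,\PM_m)\le4\,\tV(\phi,\PM_H)$ for every $\phi\in L^2(\pi)$.
\end{theorem}

This covers all the exchangeable averages of \citet{STL}, including antithetic sampling, randomised quasi-Monte Carlo and, after a random permutation, stratification with proportional allocation. Stratification can reduce the asymptotic variance \citep{AV16}, and it can reduce the variance of the estimate itself by an arbitrarily large factor. Theorem~\ref{thm.dependent} shows that, at a given $m$, the chain gains at most a factor of four. The corresponding factor obtained from the exchangeable version of \eqref{eq.stl} and monotonicity in $m$ is $m$.

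\subsection{Tightness of the results}

The constant in \eqref{eq.plain} is the best possible when $d$ divides $m$, and the constant in Theorem~\ref{thm.dependent} cannot be replaced by one smaller than two.

\begin{proposition}\label{prop.tight}
Let $\pi$ be any target, let $q(x,x')=\pi(x')$, and let $0<\var_\pi(\phi)<\infty$.
\begin{enumerate}
\item If $d$ divides $m$ and $c<md$, there are simulators and a plain $(m,d)$-estimator $H$ with $\tV(\phi,\PM_1)>c\,\tV(\phi,\PM_H)$.
\item For each $m$ there are an estimator $W$ and an average $H$ of $m$ exchangeable copies of it with $\tV(\phi,\PM_m)\ge(2-1/m)\,\tV(\phi,\PM_H)$.
\end{enumerate}
\end{proposition}

\section{Construction of the estimator}\label{sec.construction}

\subsection{Estimating a probability}\label{sec.prob}

Fix $x$. Let $f$ be a known function with values in $[0,1]$, and write $p=\E\{f(W)\}=\sin^2\theta$. Attach to the simulator a flag that is raised with probability $f(W)$. For each odd $j$, amplitude amplification \citep{BHMT} provides a $j$-call circuit that \emph{succeeds} with probability $\sin^2(j\theta)\le j^2p$. On success it returns a draw from the law of $W$ reweighted by $f/p$.

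The success probability is not linear in $p$, but the discrepancy is itself a multiple of a probability. Let $M(p)=3p^2-2p^3$, the chance that at least two of three independent trials with success probability $p$ succeed. The triple-angle formula reads $\sin^2(3\theta)=9p-8M(p)$. With $p_i=\sin^2(3^i\theta)$, iteration gives
\begin{equation}\label{eq.triple}
p=\sum_{i=0}^{k-1}\frac{8}{9^{i+1}}M(p_i)+\frac{p_k}{9^k},\qquad k\ge0,
\end{equation}
in which every coefficient is positive.

The routine $S_k(f)$ estimates the terms of \eqref{eq.triple} independently. For each $i<k$ it runs $2^{k-i}$ triples of the $3^i$-call circuit and replaces $M(p_i)$ by the proportion of triples with at least two successes. It runs the $3^k$-call circuit once and replaces $p_k$ by the indicator of success. It returns the resulting estimate $\hat p$ and, if any circuit succeeded, the draw $W^\ast$ from the first that did. Given which circuits succeeded, $W^\ast$ has the reweighted law. If none did, then $\hat p=0$.

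Clearly $\hat p\ge0$ and $\E(\hat p)=p$. Since $M(p_i)\le3p_i^2$ and $p_i\le9^ip$,
\begin{equation}\label{eq.varp}
\var(\hat p)\le\frac{64}{27}\,p^2\sum_{i<k}2^{i-k}+9^{-k}p\le3p^2+9^{-k}p.
\end{equation}
The numbers of calls in the circuits of $S_k(f)$ have sum at most $7\cdot3^k$ and sum of squares at most $(13/7)\,9^k$.

The map $g\mapsto\E\{g(\hat p)\}$ is a positive polynomial operator that reproduces linear functions of $p$. Operators of this kind that improve quadratically on Bernstein's are known in approximation theory \citep{Gavrea}. Identity \eqref{eq.triple} is convenient here because each of its terms is a simple experiment.

\subsection{Estimating a mean}\label{sec.mean}

Fix $K\ge0$ and put $n=9^K$. We first find a threshold near the upper $1/n$ quantile of $W$. This step adapts the minimum-finding method of \citet{DH}; \citet{Hamoudi} uses such a quantile for truncation. We then estimate the contributions from both sides of the threshold, so that no bias arises wherever it falls.

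\begin{enumerate}
\item Set $T=0$. For $k=1,\ldots,K$, do the following $19$ times: run $S_k(1_{(T,\infty)})$ and, if any circuit succeeds, replace $T$ by the returned draw.
\item Run $S_K(f)$ with $f(z)=(z\wedge T)/T$, or $f=0$ if $T=0$, to obtain $\hat p_1$.
\item Run $S_K(1_{(T,\infty)})$ to obtain $\hat p_2$ and $W^\ast$.
\item Return $G=T\hat p_1+(W^\ast-T)\hat p_2$, where the second term is zero if $\hat p_2=0$.
\end{enumerate}

Then $G\ge0$, and $\E(G\mid T=z)=\E(W\wedge z)+\E\{(W-z)_+\}=\E(W)$ for every $U$. No circuit makes more than $3^K$ calls, and the total number of calls is at most $(19\cdot7\cdot\tfrac32+14)\,3^K\le214\cdot3^K$.

We can now define the estimator in Theorem~\ref{thm.upper}. If $m<214$, let $H^\ast=\overline W_m$. Otherwise take the largest $K$ with $3^K\le d\wedge(m/214)$, and let $H^\ast$ be the average of $\ell=\lfloor m/(214\cdot3^K)\rfloor$ independent copies of $G$.

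\section{Averaging versus amplitude amplification}\label{sec.discussion}

Suppose that the cost of an iteration is its budget of calls. By Theorems~\ref{thm.lower} and~\ref{thm.upper}, the least computational inefficiency of an $(m,d)$-estimator is of the order of $m\,\tV(\phi,\PM_{md})$. For fixed $d$ this is non-decreasing in $m$, by \eqref{eq.stl}. So the advice against averaging survives: $m=d$ is optimal up to a constant. What changes is that $m\,\tV(\phi,\PM_{m^2})$ can fall as $m$ grows, so longer circuits may be worth their cost.

For example, let $W$ be a known function of $x$ times the indicator of an event whose probability $p$ does not depend on $x$, an idealisation of approximate Bayesian computation. Then $\tV(\phi,\PM_1)=\tV(\phi,\PM_{\rm MH})/p$. Form $H$ by replacing the indicator with the estimate $\hat p$ from $S_k$, where $k$ is the least integer with $9^k\ge1/p$. This takes at most $21p^{-1/2}$ calls. By \eqref{eq.varp}, $\E(H^2)\le5\E(H)^2$, so the Cauchy--Schwarz inequality gives $\E(H\ps5t)\ge\E(H)\ps t$ for all $t>0$. Lemma~\ref{lem.compare} and \eqref{eq.barker} below then yield $\tV(\phi,\PM_H)\le10\,\tV(\phi,\PM_{\rm MH})$. The inefficiency relative to $\PM_{\rm MH}$ falls from $p^{-1}$ to at most $210p^{-1/2}$, which is the order of the lower bound in Corollary~\ref{cor.cost}.

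These comparisons assume exact gates and count only calls to the simulator. Theorem~\ref{thm.lower} does not apply to estimators whose unbiasedness relies on the internal structure of the model, such as particle filters, or to algorithms that keep the state of the chain in superposition. We do not know the best constants in \eqref{eq.lower} or in Theorem~\ref{thm.dependent}.

\appendix
\section*{Appendix}

For a reversible kernel $P$ and a centred function $\phi$, the spectral formula for the asymptotic variance \citep{KV} can be written as
\begin{equation}\label{eq.resolvent}
\tV(\phi,P)=2\lim_{\lambda\downarrow0}\langle\phi,(\lambda+I-P)^{-1}\phi\rangle\in[0,\infty],
\end{equation}
with the inner product taken under the invariant distribution. Let $\Bk_H$ be the version of $\PM_H$ with Barker's acceptance rule, in which $1\wedge r$ is replaced by $1\ps r$. By \eqref{eq.ps}, $I-\Bk_H\le I-\PM_H\le2(I-\Bk_H)$ as quadratic forms. Hence, as in \citet{LR},
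\begin{equation}\label{eq.barker}
\tV(\phi,\PM_H)\le\tV(\phi,\Bk_H)\le2\,\tV(\phi,\PM_H).
\end{equation}

The first lemma reduces the comparison of two chains to inequalities at a single point $x$. Part (i) with $c=1$ is the convex-order theorem of \citet{AV16}. Part (ii) uses Pick functions in a way suggested by the interpolation theory of Hilbert spaces; see \citet{Ameur}.

\begin{lemma}\label{lem.compare}
Let $Y$ and $Y'$ be estimators with the same means, let $c>0$ and let $\phi\in L^2(\pi)$.
\begin{enumerate}
\item[(i)] If $\E_x(Y\wedge t)\le\E_x(Y'\wedge ct)$ for all $x$ and all $t>0$, then $\tV(\phi,\PM_{Y'})\le c\,\tV(\phi,\PM_Y)$.
\item[(ii)] If $\E_x(Y\ps t)\le\E_x(Y'\ps ct)$ for all $x$ and all $t>0$, then $\tV(\phi,\Bk_{Y'})\le c\,\tV(\phi,\Bk_Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling we may take $Z=1$. Let $\star$ stand for $\wedge$ in case (i) and for the parallel sum in case (ii), and let $I-L$ and $I-L'$ be the corresponding kernels for $Y$ and $Y'$. Let $\mu_x$ be the law of $Y$ at $x$, and let $\mu'_x$ be $c$ times the law of $Y'/c$. Both measures have first moment $\pi(x)$, and the hypothesis says that
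\begin{equation}\label{eq.order}
\int(z\star t)\,\mu_x(\md z)\le\int(z\star t)\,\mu'_x(\md z),\qquad t>0.
\end{equation}
Fix $\lambda>0$ and suppose first that $\phi$ is bounded. For $\nu,\nu'\in\{\mu,\mu'\}$, let $J(\nu,\nu')$ be the infimum over bounded measurable $g$ and $h$ of
\begin{align}
&\lambda\int z\{g(x,z)-\phi(x)\}^2\,\nu_x(\md z)\,\md x
+\lambda\int z'\{h(y,z')-\phi(y)\}^2\,\nu'_y(\md z')\,\md y\notag\\
&\qquad+\int\{zq(x,y)\star z'q(y,x)\}\{g(x,z)-h(y,z')\}^2\,\nu_x(\md z)\,\nu'_y(\md z')\,\md x\,\md y.\label{eq.J}
\end{align}
Then $J$ is symmetric. When $\nu=\nu'$, the expression \eqref{eq.J} is convex and symmetric in $(g,h)$, so we may take $g=h$. Its last term is then $2\langle g,Lg\rangle$ if $\nu=\mu$. If $\nu=\mu'$ it is $2c\langle g,L'g\rangle$, after a rescaling of the second argument of $g$. Minimising over $g$ gives
\[
\tfrac12J(\mu,\mu)=\lambda\|\phi\|^2-\lambda^2\langle\phi,(\lambda+L)^{-1}\phi\rangle,\qquad
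\tfrac12J(\mu',\mu')=\lambda\|\phi\|^2-\lambda^2\langle\phi,(\lambda+cL')^{-1}\phi\rangle.
\]
We show below that $J(\mu,\nu')\le J(\mu',\nu')$ for both choices of $\nu'$. It follows that $J(\mu,\mu)\le J(\mu',\mu)=J(\mu,\mu')\le J(\mu',\mu')$, and so
\[
\langle\phi,(\lambda+cL')^{-1}\phi\rangle\le\langle\phi,(\lambda+L)^{-1}\phi\rangle.
\]
This extends by continuity to all $\phi\in L^2(\pi)$, and \eqref{eq.resolvent} then gives the lemma.

Fix $\nu'$, $h$ and $x$. Define the finite measure $\kappa(\md y,\md z')=q(x,y)\,\nu'_y(\md z')\,\md y$ and the functions $\tau=z'q(y,x)/q(x,y)$ and $\eta=h(y,z')-\phi(x)$. For $z>0$ put $c_j(z)=\int(z\star\tau)\eta^j\,\md\kappa$ and
\[
D_x(z)=\min_{\gamma\in\mathbb R}\Big\{\lambda z\gamma^2+\int(z\star\tau)(\gamma-\eta)^2\,\md\kappa\Big\}=c_2(z)-\frac{c_1(z)^2}{\lambda z+c_0(z)},
\]
and set $D_x(0)=0$. The minimiser $\gamma(z)=c_1(z)/\{\lambda z+c_0(z)\}$ is bounded and measurable in $(x,z)$. Hence the infimum over $g$ of the sum of the first and third terms of \eqref{eq.J} is $\int D_x(z)\,\nu_x(\md z)\,\md x$. By \eqref{eq.order} and the equality of first moments, it suffices to prove that
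\begin{equation}\label{eq.rep}
D_x(z)=bz+\int_{(0,\infty)}(z\star t)\,\sigma(\md t)
\end{equation}
for some $b\ge0$ and some non-negative measure $\sigma$. Taking $\gamma=0$ shows that $0\le D_x(z)\le z\int\eta^2\,\md\kappa$, so $D_x(0+)=0$.

In case (i), $D_x$ is a minimum of concave functions and is therefore concave. Thus \eqref{eq.rep} holds with $b=\lim_{z\to\infty}D_x(z)/z$ and $\sigma=-D_x''$.

In case (ii), each $c_j$ extends analytically to $\mathbb C\setminus(-\infty,0]$, and $\operatorname{Im}(z\ps\tau)=\tau^2\operatorname{Im}(z)/|z+\tau|^2$. Hence $\lambda z+c_0(z)$ has no zero in that domain, and $\gamma$ and $D_x$ also extend analytically. Expanding the square verifies that
\[
D_x(z)=\lambda z|\gamma(z)|^2+\int(z\ps\tau)\,|\gamma(z)-\eta|^2\,\md\kappa
\]
for complex $z$, so $\operatorname{Im}(z)\operatorname{Im}\{D_x(z)\}\ge0$. A non-negative function on $(0,\infty)$ with such an extension and a finite limit $a$ at zero has the form $a+bz+\int_{(0,\infty)}z(z+t)^{-1}\sigma_0(\md t)$, with $b\ge0$ and $\sigma_0$ a non-negative measure \citep[Theorem~6.2]{SSV}. Here $a=0$, which gives \eqref{eq.rep}.
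\end{proof}

The next three lemmas concern a fixed point $x$.

\begin{lemma}\label{lem.average}
Let $Y$ and $H$ be non-negative integrable random variables and let $n\ge1$ be an integer.
\begin{enumerate}
\item[(i)] The average $\overline Y_n$ of $n$ independent copies of $Y$ satisfies $\E(\overline Y_n\ps t)\ge\E(Y\ps nt)\ps t$ for all $t>0$.
\item[(ii)] If $\E(H\ps t)\le\E(Y\ps nt)$ for all $t>0$, then $\E(H\ps t)\le\E(Y\ps2nt)\ps2t$ for all $t>0$.
\item[(iii)] The hypothesis of (ii) holds if $H$ is an average of $n$ arbitrarily dependent copies of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $\Phi=t/(\overline Y_n+t)$, so that $\overline Y_n\ps t=\overline Y_n\Phi^2+t(1-\Phi)^2$. Put $\Phi_i=\E(\Phi\mid Y_i)$ and $c=\E(\Phi)$. By symmetry and Jensen's inequality, $\E(\overline Y_n\Phi^2)\ge\E(Y_1\Phi_1^2)$. The variables $\Phi_i-c$ are projections of $\Phi-c$ onto mutually orthogonal subspaces, so $\var(\Phi)\ge n\,\var(\Phi_1)$. Two applications of \eqref{eq.ps} now give
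\[
\E(\overline Y_n\ps t)\ge\E\{Y_1\Phi_1^2+nt(c-\Phi_1)^2\}+t(1-c)^2\ge\E(Y\ps nt)\,c^2+t(1-c)^2\ge\E(Y\ps nt)\ps t.
\]
For (ii), write $H\ps t=(H\ps2t)\ps2t$ and use Jensen's inequality. For (iii), the map $z\mapsto z\ps t$ is subadditive, so $H\ps t\le\sum_i\{(Y_i/n)\ps t\}=n^{-1}\sum_i(Y_i\ps nt)$.
\end{proof}

The first part of the following lemma uses the hybrid argument of \citet{BBBV}, and the second uses the polynomial method of \citet{BBCMW}.

\begin{lemma}\label{lem.quantum}
Let $H$ be an $(m,d)$-estimator and let $t>0$. Then $\E(H\ps t)\le\E(W\ps mdt)$. If $H$ is plain, then also $\E(H\wedge t)\le\E(W\wedge mdt)$.
\end{lemma}

\begin{proof}
Put $s=mdt$. We perturb the simulator so as to damp the large values of $W$. Let
\[
\chi_\omega=\frac{s\,\psi_\omega}{w(\omega)+s},\qquad r=\|\chi\|,\qquad\psi'=\chi/r,\qquad\delta=\|\psi-\psi'\|.
\]
The inner product of $\psi$ and $\psi'$ is real. Let $R$ be the rotation in their span that takes $\psi$ to $\psi'$, extended by the identity, and let $U'=RU$. In operator norm, $\|U'-U\|=\|(U')^{-1}-U^{-1}\|=\delta$.

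Replacing one call at a time shows that the vectors formed by a $k$-call circuit under $U$ and $U'$ are at distance at most $k\delta$. The two laws $(p_o)$ and $(p'_o)$ of its output therefore have Hellinger affinity $\sum_o(p_op'_o)^{1/2}\ge1-k^2\delta^2/2$, which is at least $1-kd\delta^2/2$ when $k\le d$. With the auxiliary randomness of the procedure fixed, we claim that the two laws of the whole sequence of outputs have affinity at least $1-md\delta^2/2$. This is trivial if no circuit is run. If the first circuit makes $k$ calls, then by induction on $m$ the affinity is at least
\[
\sum_o(p_op'_o)^{1/2}\{1-(m-k)d\delta^2/2\}\ge1-kd\delta^2/2-(m-k)d\delta^2/2,
\]
which proves the claim. So the joint densities $f$ and $f'$ of the auxiliary randomness and the outputs, under $U$ and $U'$, satisfy $\int(\sqrt f-\sqrt{f'})^2\le md\delta^2$.

Apply \eqref{eq.ps} with $u=\sqrt f$ and $v=r\sqrt{f'}$, and use \eqref{eq.unbiased} for $U'$. This gives
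\begin{align*}
\E(H\ps t)&\le r^2\int Hf'+t\int(\sqrt f-r\sqrt{f'})^2\\
&=\sum_\omega w(\omega)|\chi_\omega|^2+t\Big\{(1-r)^2+r\int(\sqrt f-\sqrt{f'})^2\Big\}\\
&\le\sum_\omega w(\omega)|\chi_\omega|^2+s\{(1-r)^2+r\delta^2\}
=\sum_\omega w(\omega)|\chi_\omega|^2+s\|\psi-\chi\|^2=\E(W\ps s).
\end{align*}

For the second part we need a variant of Markov's inequality for polynomials: if $g$ has degree at most $k$, where $k\ge1$, and maps $[0,1]$ into itself, then
\begin{equation}\label{eq.markov}
g(y)\le(1-y)g(0)+k^2y,\qquad0\le y\le1.
\end{equation}
To see this, let $\Lambda_0,\ldots,\Lambda_k$ be the Lagrange basis polynomials for the nodes $y_j=\sin^2\{j\arccos(0)/k\}$, $0\le j\le k$. Since $y_1\ge k^{-2}$, only $0<y<y_1$ needs attention. There $0\le\Lambda_0(y)=\prod_{j\ge1}(1-y/y_j)\le1-y$, and $\Lambda_j(y)$ has sign $(-1)^{j-1}$ for $j\ge1$. Hence $g(y)\le(1-y)g(0)+\sum_{j\text{ odd}}\Lambda_j(y)$. With $y=\sin^2\theta$, the last sum equals $\sin^2(k\theta)$, because both are polynomials in $y$ of degree at most $k$ that agree at the nodes. As $\sin^2(k\theta)\le k^2y$, this proves \eqref{eq.markov}.

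Now let $H$ be plain and let $\epsilon=\pr(W>s)$. The assertion is immediate if $\epsilon$ is $0$ or $1$. Otherwise write $\psi=\psi^0\cos\theta_0+\psi^1\sin\theta_0$, where $\sin^2\theta_0=\epsilon$ and the unit vectors $\psi^0$ and $\psi^1$ are supported on $\{w\le s\}$ and $\{w>s\}$ respectively. Let $U^\theta$ be $U$ followed by the rotation through $\theta-\theta_0$ in their span. Under $U^\theta$, the law of $W$ depends only on $y=\sin^2\theta$. Each output probability of a $k$-call circuit of $H$ is a trigonometric polynomial in $\theta$ of degree at most $2k$. By plainness it is a function of $y$, and hence a polynomial in $y$ of degree at most $k$.

Fix the auxiliary randomness and let $F(y)$ be the expectation of $(H\wedge t)/t$ under $U^\theta$. We claim that $F(y)\le(1-y)F(0)+mdy$, and prove this by induction on $m\ge1$ for every $[0,1]$-valued procedure made of such circuits. If no circuit is run, $F$ is a constant in $[0,1]$ and the claim holds. Otherwise let the first circuit make $k$ calls and have output probabilities $p_o(y)$, and let $F_o$ be the expectation for the continuation after output $o$. Then $F_o(y)\le F_o(0)+(m-k)dy$, by induction if $k<m$ and trivially if $k=m$. Applying \eqref{eq.markov} to $g(y)=\sum_op_o(y)F_o(0)$ and using $k^2\le kd$ proves the claim.

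Finally, average over the auxiliary randomness and set $y=\epsilon$. By \eqref{eq.unbiased}, the mean of $H$ at $y=0$ is $\E(W\mid W\le s)$. Therefore
\[
\E(H\wedge t)\le(1-\epsilon)\,\E(W\mid W\le s)+s\epsilon=\E(W\wedge s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm.lower} and~\ref{thm.dependent}]
Let $n=md$ for Theorem~\ref{thm.lower} and $n=m$ for Theorem~\ref{thm.dependent}. By Lemma~\ref{lem.quantum} or Lemma~\ref{lem.average}(iii) respectively, $\E(H\ps t)\le\E(W\ps nt)$ for all $x$ and $t$. Parts (ii) and (i) of Lemma~\ref{lem.average} then give $\E(H\ps t)\le\E(\overline W_n\ps2t)$. Applying Lemma~\ref{lem.compare}(ii) to these two inequalities, we obtain
\[
\tV(\phi,\Bk_W)\le n\,\tV(\phi,\Bk_H),\qquad\tV(\phi,\Bk_{\overline W_n})\le2\,\tV(\phi,\Bk_H).
\]
Together with \eqref{eq.barker}, these prove \eqref{eq.lower} and Theorem~\ref{thm.dependent}. Inequality \eqref{eq.plain} follows from the second part of Lemma~\ref{lem.quantum} and Lemma~\ref{lem.compare}(i).
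\end{proof}

\begin{lemma}\label{lem.G}
The estimator $G$ of Section~\ref{sec.mean}, with $n=9^K$, satisfies
\[
\E(G\ps40t)\ge\E(W\ps nt)\ps(t/400),\qquad t>0.
\]
\end{lemma}

\begin{proof}
Let $\varrho=\pr(W>T\mid T)$, with $W$ independent of the algorithm. We first show that, at the end of Step~1,
\begin{equation}\label{eq.threshold}
\E(\varrho)\le1/n,\qquad\pr(T>z)\le40n\,\pr(W>z)\quad(z\ge0).
\end{equation}
Consider one run of $S_k$, conditionally on the current threshold, and put $\epsilon=9^{-k}$. By \eqref{eq.varp} and the Cauchy--Schwarz inequality, some circuit succeeds with probability at least $\varrho/(4\varrho+\epsilon)$. The new threshold is then a draw from the law of $W$ given $W>T$, so the new value $\varrho'$ has conditional mean at most $\varrho/2$. Hence
\[
\E(\varrho'\mid T)\le\varrho-\frac{\varrho^2}{2(4\varrho+\epsilon)}\le\frac78\varrho+\frac\epsilon{32}.
\]
If $\E(\varrho)\le9\epsilon$ before the $19$ runs at level $k$, then afterwards $\E(\varrho)\le9\epsilon(7/8)^{19}+\epsilon/4\le\epsilon$. Since $\varrho\le1$ initially, the first bound in \eqref{eq.threshold} follows by induction.

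For the second bound, a $j$-call circuit in Step~1 succeeds with conditional probability at most $j^2\varrho$. It therefore returns a value above $z$ with probability at most $j^2\pr(W>z)$. The sum of $j^2$ over Step~1 is at most $19\cdot(13/7)\cdot(9/8)\,n\le40n$, and a union bound completes the proof of \eqref{eq.threshold}.

Now put $s=2nt$, $a=\E(W\wedge s)$ and $v=\E\{(W\wedge s)^2\}$, and consider the truncated estimate
\[
G_s=1_{\{T\le s\}}\big[T\hat p_1+\{(W^\ast\wedge s)-T\}\hat p_2\big],
\]
which lies between $0$ and $G$. Its two terms are independent given $T$. On the event $T\le s$ we have $\E(G_s\mid T)=a$ and, by \eqref{eq.varp},
\[
\var(G_s\mid T)\le3a^2+Ta/n+(4\varrho+1/n)v.
\]
Integrating the second bound in \eqref{eq.threshold} gives $\E(T\wedge s)\le40na$, and so also $\pr(T>s)\le40na/s=20a/t$. Therefore
\[
\E(G_s)\ge a-20a^2/t,\qquad\E(G_s^2)\le44a^2+5v/n.
\]
Since $z\ps u\ge z-z^2/u$, it follows that
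\[
\E(G\ps20t)\ge\E(G_s)-\frac{\E(G_s^2)}{20t}\ge a-\frac v{2s}-\frac{22.2\,a^2}{t}.
\]
Let $\beta(t)=\E(W\ps nt)$. For every $z\ge0$,
\[
\frac{z\wedge s}3\le z\ps\frac s2\le(z\wedge s)-\frac{(z\wedge s)^2}{2s},
\]
so $a\le3\beta(t)$ and $a-v/(2s)\ge\beta(t)$. Thus $\E(G\ps20t)\ge\beta(t)-200\beta(t)^2/t$. As $1-y/2\ge1/(1+y)$ for $0\le y\le1$, we conclude that
\begin{equation}\label{eq.large}
\E(G\ps20t)\ge\beta(t)\ps(t/400)\quad\text{whenever }\beta(t)\le t/400.
\end{equation}
This proves the lemma for such $t$.

Suppose instead that $\beta(t)>t/400$. Since $\beta$ is continuous and bounded, there is $t_0>t$ with $\beta(t_0)=t_0/400$, and \eqref{eq.large} gives $\E(G\ps20t_0)\ge t_0/800$. The function $\E(G\ps u)$ is non-decreasing in $u$, while $\E(G\ps u)/u$ is non-increasing. Hence $\E(G\ps40t)\ge\{(2t)\wedge t_0\}/800$. On the other hand, $\beta(t)\ps(t/400)$ is at most $t/400$, and is also at most $\beta(t_0)\ps(t_0/400)=t_0/800$. The lemma follows.
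\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Section~\ref{sec.construction} shows that $H^\ast$ is a plain $(m,d)$-estimator. If $m<214$, then \eqref{eq.stl} gives $\tV(\phi,\PM_m)\le d\,\tV(\phi,\PM_{md})$ with $d<214$.

Otherwise $3^K\ge d/642$ and $\ell\ge m/(428\cdot3^K)$. Hence $\ell n/40\ge md/C_0$, where $C_0=1.1\times10^7$. By Lemma~\ref{lem.average}(i) and Lemma~\ref{lem.G}, for every $u>0$,
\[
\E(H^\ast\ps u)\ge\E(G\ps\ell u)\ps u\ge\E\Big(W\ps\frac{\ell nu}{40}\Big)\ps\frac{\ell u}{16000}\ps u\ge\E\Big(W\ps\frac{mdu}{C_0}\Big)\ps\frac u{C_0}.
\]
Take $u=2C_0t$. By parts (ii) and (iii) of Lemma~\ref{lem.average}, the right-hand side is then at least $\E(\overline W_{md}\ps t)$. Lemma~\ref{lem.compare}(ii) and \eqref{eq.barker} give $\tV(\phi,\PM_{H^\ast})\le4C_0\,\tV(\phi,\PM_{md})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.tight}]
Consider estimators $H=\pi(x)Y$, where $Y$ takes finitely many values, has mean $p>0$ and has a law that does not depend on $x$. This is the perfect-proposal setting of \citet{PSGK}. From $Y=y>0$ the acceptance probability is $\alpha(y)=\E(Y\wedge y)/y$, and an accepted point has law $\pi$ independently of the new value of $Y$. For centred $\phi$, the operator $I-\PM_H$ therefore maps $\phi(x)/\alpha(y)$ to $\phi(x)$, and \eqref{eq.resolvent} gives
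\begin{equation}\label{eq.perfect}
\tV(\phi,\PM_H)=\frac{2\var_\pi(\phi)}p\,\E\Big\{\frac Y{\alpha(Y)};\,Y>0\Big\}.
\end{equation}
Let $W$ be $\pi(x)$ times a Bernoulli variable with mean $p=\sin^2\theta$. For $\PM_1$ the expectation in \eqref{eq.perfect} equals one.

For part 1, there is for every $j\ge1$ a $j$-call circuit that succeeds with probability $\sin^2(j\theta)$. For odd $j$ it is the circuit of Section~\ref{sec.prob}. For even $j$, let $R_0$ be the reflection about $e_0$ and let $R_1$ change the sign of the coordinates with $w>0$. The matrix $R_0U^{-1}R_1U$ acts as a rotation through $2\theta$ in a plane containing $e_0$. Apply it $j/2$ times to $e_0$, and declare success if the sampled coordinate is not that of $e_0$.

Expanding $\sin^2(d\theta)/\sin^2\theta=|\sum_{j=0}^{d-1}e^{2ij\theta}|^2$ gives
\begin{equation}\label{eq.fejer}
p=\frac{\sin^2(d\theta)}{d^2}+\frac4{d^2}\sum_{j=1}^{d-1}(d-j)\sin^2(j\theta)\sin^2\theta.
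\end{equation}
Fix $\xi\in(0,1)$ with $(1-\xi)md>c$, and put $y_1=1/\{(1-\xi)md\}$. With probability $1-\xi$, run the $d$-call circuit $m/d$ times and let $Y$ be $y_1$ times the number of successes. With probability $\xi$, choose $j$ uniformly from $\{1,\ldots,d-1\}$ and run the $j$-call and the one-call circuits. In this branch let $Y=4(d-1)(d-j)/(\xi d^2)$ if both succeed, and let $Y=0$ if either fails or if $d=1$. By \eqref{eq.fejer}, $H=\pi(x)Y$ is a plain $(m,d)$-estimator.

The possible values of $Y$ do not depend on $p$. As $p\downarrow0$, the value $y_1$ has probability $p/y_1+O(p^2)$ and the other positive values have total probability $O(p^2)$. Hence $\alpha(y_1)=p/y_1+O(p^2)$, and $\alpha(y)/p$ is bounded away from zero for each positive value $y$. The expectation in \eqref{eq.perfect} therefore tends to $y_1$, and $\tV(\phi,\PM_1)/\tV(\phi,\PM_H)\to(1-\xi)md>c$.

For part 2, take $p=1/m$ and let exactly one of the $m$ Bernoulli variables, chosen uniformly, equal one. Their average is constant, so $\tV(\phi,\PM_H)=2\var_\pi(\phi)$. For the average $Y$ of $m$ independent copies, $\alpha(y)\le p/y$, and \eqref{eq.perfect} gives
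\[
\tV(\phi,\PM_m)\ge2\var_\pi(\phi)\,\E(Y^2)/p^2=2\var_\pi(\phi)\,(2-1/m).\qedhere
\]
\end{proof}

\end{document}
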